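# The Price of High-SNR Consistency: Exact Limits of Model Selection in Sparse High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria such as EBIC$_\text{R}$ are invariant to data scaling and are consistent when either the sample size or the signal-to-noise ratio (SNR) grows. We determine what any rule with these properties can recover. For a prescribed decay of the overfitting probability with the SNR, we give one inequality for each number of weakest coefficients. A new closed-form criterion, which uses neither the sparsity nor the noise variance, finds the true model when all the inequalities hold. No rule with the prescribed decay does so when one of them fails. The bounds are non-asymptotic and allow arbitrary coefficient sizes. For Gaussian designs with $p$ predictors and sparsity $p^{o(1)}$, they give a sharp threshold when the sample size, dimension, SNR and dynamic range vary together. It follows that every scale-invariant, high-SNR consistent rule loses weak coefficients in the presence of strong ones. Conventional information criteria lose strictly more than is necessary. Finally, the new criterion can outperform least squares with known sparsity by an unbounded number of decibels.

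## I. Introduction

Model selection asks which of many candidate predictors generate a set of measurements. We study it in the linear model

$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N),\tag{1}$$

where $\mathbf A\in\mathbb R^{N\times p}$ is known and $p$ may be much larger than $N$. The variance $\sigma^2$, the support $\mathcal S$ of $\mathbf x$ and its size $k$ are unknown. Only a bound $k\le K$ is given, with $K<N$ and $K\le p$. The SNR is $\rho=\|\mathbf A\mathbf x\|^2/(N\sigma^2)$.

The Bayesian information criterion (BIC) and its extension EBIC [2] are consistent as $N\to\infty$, but they keep overfitting when $N$ is fixed and $\sigma^2\to0$ [3], [4]. Rules that correct this appear in [4]–[7]. Gohain and Jansson [1] showed that the correction in [4] depends on the units of $\mathbf y$. They proposed EBIC$_\text{R}$, which is scale-invariant and consistent in both limits.

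In both limits $\mathbf x$ is held fixed. The results therefore do not say what high-SNR consistency costs, or which of the consistent rules is best. There is reason to expect a cost. Large-sample consistency conflicts with minimax prediction [8]. Bayes factors based on mixtures of $g$-priors discard a moderate coefficient when another becomes large, which is the *conditional Lindley paradox* of Som, Hans and MacEachern [9].

Information-theoretic limits of support recovery are known up to constant factors in many regimes [10]–[13]. Jin, Kim and Rao [14] found the sharp threshold for a fixed number of fixed coefficients through an analogy with the multiple-access channel. Scarlett and Cevher [15] developed that approach further. The effect of unknown variance on estimation and testing is studied in [16], and recent criteria include [17], [18]. To our knowledge, no earlier result gives the limits of selection when overfitting must vanish with the SNR.

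This paper gives those limits. Let $\alpha_1\le\dots\le\alpha_k$ be the nonzero values of $|x_i|/\sigma$, and let $s_\Delta=\alpha_1^2+\dots+\alpha_\Delta^2$. Suppose that the overfitting probability must not exceed $\exp\{-\varphi(\ln(1+\rho))\}$. Up to lower-order terms, the true model can be recovered if and only if

$$\underbrace{\frac{N-k+\Delta}{2}\ln(1+s_\Delta)-\frac12\sum_{i=1}^{\Delta}\ln(1+\alpha_i^2)}_{C_\Delta}\;>\;\underbrace{\Delta\ln p+\varphi(r_\Delta)}_{B_\Delta},\qquad r_\Delta=\ln\frac{1+s_k}{1+s_\Delta},\tag{2}$$

for every $\Delta=1,\dots,k$. One criterion attains this limit for all signals. Theorem 1 proves sufficiency and Theorem 2 proves necessity. Section V compares the limit with what information criteria and the least squares oracle achieve.

Boldface letters denote vectors and matrices, and $\mathbf a_i$ is the $i$th column of $\mathbf A$. The matrix $\boldsymbol\Pi^\perp_{\mathcal I}$ projects onto the orthogonal complement of the columns of $\mathbf A_{\mathcal I}$. We write $R_{\mathcal I}=\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf y\|^2$, so that $R_\emptyset=\|\mathbf y\|^2$. A *model* is a set of at most $K$ indices.

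## II. Background

### A. Information criteria

By an *information criterion* we mean a rule that minimizes $f_{\mathcal I}(R_{\mathcal I}/R_\emptyset)$ over all models. Each $f_{\mathcal I}$ is strictly increasing and may depend on $\mathbf A$. This class contains BIC, EBIC and the Bayes rules for mixtures of $g$-priors. For $N\ge K+3$ it also contains EBIC$_\text{R}$, which, apart from a term common to all models, equals

$$(N-|\mathcal I|-2)\ln\frac{R_{\mathcal I}}{R_\emptyset}+|\mathcal I|\Big(\ln\frac N{2\pi}+2\zeta\ln p\Big).\tag{3}$$

### B. Overfitting profiles

A *profile* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with Lipschitz constant $d$. It may depend on $N$, $p$ and $K$. A possibly randomized rule $\hat{\mathcal S}$ is *$\varphi$-conservative* if

$$\Pr\{\hat{\mathcal S}\supsetneq\mathcal S\mid\mathbf A\}\le e^{-\varphi(\ln(1+\rho))}\tag{4}$$

for all $\sigma$ and all $\mathbf x$ with at most $K$ nonzero entries.

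A constant profile fixes a false alarm level. The profile $\varphi(u)=du$ makes overfitting decay as $\rho^{-d}$. Every rule is conservative for $\varphi=0$, including rules designed for one known $k$ and $\sigma$.

## III. Proposed Criterion: Pairwise Evidence (PEC)

Let $\hat x_i$, $i\in\mathcal I$, be the least squares coefficients of model $\mathcal I$. Define

$$t_i^2=\frac{N\|\mathbf a_i\|^2\hat x_i^2}{R_{\mathcal I}},\qquad L_i=\ln(1+t_i^2),\qquad c_i=L_i+4\ln(L_i+2)+2.$$

For $\mathcal J\subsetneq\mathcal I$, put $\lambda=\ln(R_{\mathcal J}/R_{\mathcal I})$. The *evidence* for $\mathcal I$ over $\mathcal J$ is

$$E(\mathcal I|\mathcal J)=N\lambda-\sum_{i\in\mathcal I\setminus\mathcal J}(c_i+2\ln p)-\sum_{i\in\mathcal J}\min\{\lambda,\;c_i+2\ln K\},\tag{5}$$

where every $c_i$ is computed in model $\mathcal I$. Adding no variables is given the evidence

$$E(\mathcal J|\mathcal J)=2\psi\big(\ln(R_\emptyset/R_{\mathcal J})\big),\tag{6}$$

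with

$$\psi(u)=\ln10+\max\{F\ge0:\;F-d\ln(21+15F)\le\varphi(u)\}.$$

For each $\delta>0$ we have $\psi\le(1+\delta)\varphi+M$, where $M$ depends only on $\delta$ and $d$.

We say that $\mathcal I$ *beats* $\mathcal I'$ if

$$E(\mathcal I\,|\,\mathcal I\cap\mathcal I')>E(\mathcal I'\,|\,\mathcal I\cap\mathcal I').$$

The *pairwise evidence criterion* (PEC) selects the model that beats all others. There is at most one such model. If there is none, PEC returns the empty model.

Every quantity above is unchanged when $\mathbf y$ or any column of $\mathbf A$ is rescaled. PEC differs from (3) in two respects. Each coefficient is charged according to its own size, an idea that goes back to Rissanen [19]. Also, the SNR-dependent margin (6) is paid once per comparison, however many variables are added. Selection through pairwise tests is a classical device; see [20].

## IV. Consistency of PEC and Its Optimality

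### A. Assumptions on the design

We treat two settings.

- **(G)** The entries of $\mathbf A$ are independent $\mathcal N(0,1)$ variables, independent of $\mathbf e$, and $N\le\kappa(N-K)$. Probabilities include the randomness of $\mathbf A$.
- **(F)** The matrix $\mathbf A$ is fixed, and every set of at most $2K$ columns is linearly independent. Here we put $\kappa=N/(N-K)$.

For bounded $K$, setting (G) allows every $N\ge K+1$ with bounded $\kappa$.

Fix $\gamma,\eta\in(0,1)$. Under (G), the constants $M_0$ and $M$ below depend only on $\gamma,\eta,d,\kappa$. Under (F) they may also depend on $\mathbf A$. They never depend on $\mathbf x$ or $\sigma$. The value of $M$ may increase from line to line.

The proofs use a small number $\delta\in(0,\gamma)$ determined by $\gamma$ and $\kappa$. They bound exceptional probabilities by $O(\eta)$ with an absolute constant, which suffices after rescaling $\eta$. We choose units in which $\sigma=1$.

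### B. Sufficient condition

**Theorem 1.** PEC is $\varphi$-conservative for every design in which any $K$ columns are linearly independent. Under (G) or (F), there is $M_0$ such that, if

$$C_\Delta\ge(1+\gamma)B_\Delta+M_0\Delta\ln2K\qquad\text{for all }\Delta=1,\dots,k,\tag{7}$$

then

$$\Pr\{\hat{\mathcal S}_{\rm PEC}\ne\mathcal S\}\le\eta+\mathbb E\,e^{-\varphi(\ln(1+\rho))}.$$

*Proof.* Part (a) compares $\mathcal S$ with its supersets, and part (b) with all remaining models.

*(a) Overfitting case.* Condition on $\mathbf A$. Put

$$F=\varphi(\ln(1+\rho)),\qquad z=F+\ln2,\qquad b=2+3z.$$

By (17) in Appendix B, $\|\mathbf e\|^2\le Nb$ except with probability $e^{-F}/2$. On this event

$$\frac{R_\emptyset}{R_{\mathcal S}}\ge\frac{1+\rho}{5b}.$$

Indeed, the right side is at most one when $\rho<4b$. Otherwise $\|\mathbf y\|^2\ge N\rho/4$, $R_{\mathcal S}\le Nb$ and $\rho\ge4$.

Since $5b\le21+15F$, the Lipschitz property gives

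$$\varphi\big(\ln(R_\emptyset/R_{\mathcal S})\big)\ge F-d\ln(21+15F).$$

Hence $E(\mathcal S|\mathcal S)\ge2(F+\ln10)$. By Lemma 1 in Appendix A, the probability that some $E(\mathcal I|\mathcal S)$ with $\mathcal I\supsetneq\mathcal S$ reaches this value is at most $e^{-F}/2$. So $\mathcal S$ beats all its supersets except with probability $e^{-F}$. In particular, (4) holds.

*(b) Misfitting case.* Let $\mathcal J\subsetneq\mathcal S$, and define

$$\mathcal T=\mathcal S\setminus\mathcal J,\quad\Delta=|\mathcal T|,\quad s=\|\mathbf x_{\mathcal T}\|^2,\quad u=\ln(1+s),\quad u_i=\ln(1+x_i^2).$$

We work on the event of Lemma 2 in Appendix B, which covers all such $\mathcal J$ at once.

The quantity $\ln(1+Nx_i^2)$ is at most $u_i+\ln(1+Nu_i)$, and also at most $Nu_i$. Lemma 2(iii) therefore gives, in model $\mathcal S$,

$$c_i\le u_i+5\ln(1+Nu_i)+M\ln2K.$$

Let $\mathcal U$ be the union of $\mathcal T$ and the indices of the $\Delta$ weakest coefficients. Then $|\mathcal U|\le2\Delta$. Since $s\ge s_\Delta$, we have $u_i\le u$ for all $i\in\mathcal U$. The inequality

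$$\ln(1+Nu)\le\delta Nu/\Delta+\ln(1+\Delta/\delta)$$

now yields

$$\sum_{i\in\mathcal U}c_i\le\sum_{i\in\mathcal U}u_i+10\delta Nu+M\Delta\ln2K.$$

In (5), bound the minimum by $c_i+2\ln K$ for $i\in\mathcal U$, and by $\lambda$ otherwise. With Lemma 2(i) we obtain

$$E(\mathcal S|\mathcal J)\ge H-11\delta Nu-2\Delta\ln p-M\Delta\ln2K,$$

where

$$H=(N-k)u+\sum_{i\in\mathcal U}(u-u_i).$$

Every term of $H$ is nonnegative, so $H\ge Nu/\kappa$. Keeping only the $\Delta$ weakest indices and using $s\ge s_\Delta$ gives $H\ge2C_\Delta$. Thus

$$E(\mathcal S|\mathcal J)\ge2(1-11\kappa\delta)C_\Delta-2\Delta\ln p-M\Delta\ln2K.\tag{8}$$

On the other hand, Lemma 2(ii) and (iv) show that every model $\mathcal I$ with $\mathcal I\cap\mathcal S=\mathcal J$, including $\mathcal J$ itself, satisfies

$$E(\mathcal I|\mathcal J)\le2(1+\delta)\varphi(r_\Delta)+M\Delta\ln2K.\tag{9}$$

Choose $\delta$ so that $(1-11\kappa\delta)(1+\gamma)\ge1+\delta$. For large $M_0$, condition (7) makes the right side of (8) exceed that of (9). Hence $\mathcal S$ beats every model that does not contain it. Together with part (a), this proves the theorem. ∎

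### C. Necessary condition

**Theorem 2.** Under (G) or (F), there is $M_0$ with the following property. Let $0<\alpha_1\le\dots\le\alpha_k$, and suppose that

$$C_\Delta\le(1-\gamma)B_\Delta-M_0\Delta\ln2K\qquad\text{for some }\Delta.\tag{10}$$

Then, for every $\varphi$-conservative rule and every $\sigma$, there is a signal whose $k$ nonzero values of $|x_i|/\sigma$ lie in the respective intervals $[\alpha_i,(1+\gamma)\alpha_i]$ and for which

$$\Pr\{\hat{\mathcal S}=\mathcal S\}\le\eta.$$

The intervals prevent a rule from having the exact coefficient values built into it.

*Proof.* We compare the true model with one in which the $\Delta$ weakest components are replaced by extra noise. A correct decision in the first model is an overfit in the second. The change of measure follows the method of Verdú and Han [21], used for support recovery in [15].

*(a) The two distributions.* Assign the $k$ amplitudes to distinct indices uniformly at random. Let $\mathcal T$ carry the $\Delta$ weakest and $\mathcal J$ the rest. Draw the coefficients independently, giving the one with amplitude $\alpha_i$ the distribution

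$$\mathcal N\big((1+\delta/2)\alpha_i,\;\vartheta\alpha_i^2\big),\qquad\vartheta=\frac{\delta^2}{8\ln(2K/\eta)}.$$

With probability at least $1-\eta$, each lies in its interval $[\alpha_i,(1+\delta)\alpha_i]$. Let $\mathbf m$ and $\mathbf V$ be the mean and the diagonal covariance of the coefficients.

For fixed indices, let $P$ be the resulting law of $(\mathbf A,\mathbf y)$. Let $Q$ be the law obtained when $\mathbf x_{\mathcal T}=\mathbf 0$, the distribution of $\mathbf x_{\mathcal J}$ is unchanged, and the noise variance is $1+s'$ with $s'=(1+\delta)^2s_\Delta$. Note that $Q$ does not depend on $\mathcal T$.

*(b) The likelihood ratio.* We show that, except with $P$-probability $O(\eta)$,

$$\ln\frac{dP}{dQ}\le\ell:=(1+7\kappa\delta)C_\Delta+M\Delta\ln2K.\tag{11}$$

We may assume that $\|\mathbf x_{\mathcal T}\|^2\le s'$. By (18), we may also assume that $\mathbf A_{\mathcal S}^T\mathbf A_{\mathcal S}\succeq(N/M)\mathbf I$. With all densities conditional on $\mathbf A$, Bayes' formula gives

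$$\frac{dP}{dQ}=\frac{P(\mathbf y|\mathbf x_{\mathcal T})}{Q(\mathbf y)}\cdot\frac{P(\mathbf x_{\mathcal T})}{P(\mathbf x_{\mathcal T}|\mathbf y)}.\tag{12}$$

Let $\nu_1,\dots,\nu_N$ be the eigenvalues of $\boldsymbol\Sigma=\mathbf I+\mathbf A_{\mathcal J}\mathbf V_{\mathcal J}\mathbf A_{\mathcal J}^T$. In an eigenbasis of $\boldsymbol\Sigma$, let $b_j$ be the coordinates of $\mathbf A_{\mathcal T}\mathbf x_{\mathcal T}$, and let $w_j$ be those of $\mathbf A_{\mathcal J}(\mathbf x_{\mathcal J}-\mathbf m_{\mathcal J})+\mathbf e$. Twice the logarithm of the first factor in (12) is $\Lambda+Z$, where

$$\Lambda=\sum_j\ln\Big(1+\frac{s'}{\nu_j}\Big),\qquad Z=\sum_j\Big[\frac{(b_j+w_j)^2}{\nu_j+s'}-\frac{w_j^2}{\nu_j}\Big].$$

Under (G), condition on $\mathbf A_{\mathcal J}$ and $\mathbf x_{\mathcal T}$. The $b_j$ and $w_j$ are then independent centered Gaussians with variances $\|\mathbf x_{\mathcal T}\|^2$ and $\nu_j$. Each term of $Z$ has nonpositive mean, and variance at most

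$$\frac{4s'}{\nu_j+s'}\le4\ln\Big(1+\frac{s'}{\nu_j}\Big).$$

Chebyshev's inequality gives $Z\le2\sqrt{\Lambda/\eta}\le\delta\Lambda+M$ except with probability $\eta$. Under (F), the same bound follows from

$$Z\le\frac{2\|\mathbf A_{\mathcal T}\mathbf x_{\mathcal T}\|^2}{1+s'}+\sum_j\frac{w_j^2}{\nu_j}.$$

The first term here is bounded and the second is $\chi^2_N$.

Of the eigenvalues, $N-k+\Delta$ equal one, and the others are at least $\vartheta\alpha_\Delta^2N/M$. Since $s'\le4\Delta\alpha_\Delta^2$,

$$\Lambda\le(1+\delta)^2(N-k+\Delta)\ln(1+s_\Delta)+M\Delta\ln2K.$$

The second factor in (12) is a ratio of Gaussian densities. Twice its logarithm is at most

$$X-\ln\det\big(\mathbf I+\mathbf V_{\mathcal T}\mathbf A_{\mathcal T}^T\boldsymbol\Sigma^{-1}\mathbf A_{\mathcal T}\big),$$

where $X\sim\chi^2_\Delta$ is the quadratic form of the posterior at the true $\mathbf x_{\mathcal T}$. Except with probability $\eta$, we have $X\le\Delta/\eta$. Moreover,

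$$\mathbf A_{\mathcal T}^T\boldsymbol\Sigma^{-1}\mathbf A_{\mathcal T}\succeq\mathbf A_{\mathcal T}^T\boldsymbol\Pi_{\mathcal J}^\perp\mathbf A_{\mathcal T}\succeq(N/M)\mathbf I.$$

The log-determinant is therefore at least $\sum_{i\le\Delta}\ln(1+\alpha_i^2)-M\Delta\ln2K$.

Adding these bounds proves (11), because $(1+\delta)^3\le1+7\delta$ and $N\ln(1+s_\Delta)\le2\kappa C_\Delta$.

*(c) Change of measure.* The event $\mathcal F=\{\|\mathbf y\|^2\ge N(1+s_k)/M\}$ has $P$-probability $1-O(\eta)$. This follows from (17) under (G), and from (19) under (F). Hence

$$P\{\hat{\mathcal S}=\mathcal S\}\le O(\eta)+e^{\ell}\,Q\{\hat{\mathcal S}=\mathcal J\cup\mathcal T,\ \mathcal F\}.$$

For a given $\mathcal J$ there are $\binom{p-k+\Delta}{\Delta}\ge(p/K)^\Delta$ sets $\mathcal T$, and the corresponding events are disjoint. Averaging over the indices gives

$$\Pr\{\hat{\mathcal S}=\mathcal S\}\le O(\eta)+e^{\ell}(K/p)^\Delta\max Q\{\hat{\mathcal S}\supsetneq\mathcal J,\ \mathcal F\},\tag{13}$$

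where the maximum is over the placements of the stronger coefficients. So far the rule has been arbitrary.

*(d) The overfitting constraint.* Put $z=\varphi(r_\Delta)$. Under $Q$, condition on $\mathbf A$ and $\mathbf x_{\mathcal J}$, and let $\rho'$ be the resulting SNR. By (17), except with probability $e^{-z}$,

$$\|\mathbf y\|^2\le N(1+s')(1+\rho')(4+6z).$$

If this bound is incompatible with $\mathcal F$, then $\mathcal F$ has conditional probability at most $e^{-z}$. Otherwise

$$\ln(1+\rho')\ge r_\Delta-\ln\big(M(1+z)\big),$$

and (4) bounds the conditional overfitting probability by $e^{-z}(M(1+z))^d$. In both cases

$$Q\{\hat{\mathcal S}\supsetneq\mathcal J,\ \mathcal F\}\le Me^{-(1-\delta)z}.$$

The last term of (13) is thus at most

$$\exp\{(1+7\kappa\delta)C_\Delta-(1-\delta)B_\Delta+M\Delta\ln2K\}.$$

Choose $\delta$ so that $(1+7\kappa\delta)(1-\gamma)\le1-\delta$. For large $M_0$, condition (10) makes this term at most $\eta$. The average success probability is then $O(\eta)$. The stated intervals have prior probability at least $1-\eta$, so they contain a signal with success probability $O(\eta)$. ∎

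### D. Discussion

The two theorems combine into a zero–one law.

**Corollary 1.** Consider any sequence of problems satisfying (G), with $\kappa$ and $d$ bounded, $p\to\infty$ and $\ln K=o(\ln p)$. Let $\Gamma=\min_\Delta C_\Delta/B_\Delta$.

1. If $\liminf\Gamma>1$ and $\varphi(0)\to\infty$, then PEC is consistent.
2. If $\limsup\Gamma<1$, then every $\varphi$-conservative rule has success probability tending to zero along some signals with amplitudes $(1+o(1))\alpha_i$.

*Proof.* Since $B_\Delta\ge\Delta\ln p$, the terms containing $M_0$ are negligible for each fixed small $\gamma$ and $\eta$. Let these two numbers tend to zero slowly. ∎

Comparing $\varphi=0$ with $\varphi=\ln\ln p$ shows that knowledge of $k$ and $\sigma$ does not move the threshold. For these profiles, fixed coefficients and $N\to\infty$, condition (2) reduces to the threshold of [14]. For equal amplitudes $\alpha$ of any size, it becomes

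$$N-k>\frac{2k\ln p}{\ln(1+k\alpha^2)}.$$

PEC also has both fixed-design consistency properties considered in [1].

**Proposition 1.** Let $\mathbf x\ne\mathbf 0$ and $K$ be fixed, and let $\varphi(u)=du+\ln N$.

1. Under (F), the error probability of PEC is $O(\rho^{-d})$ as $\sigma\to0$.
2. Let $\sigma$ be fixed, $N\to\infty$ and $\ln p=o(N)$. Suppose that the eigenvalues of $\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I}/N$, $|\mathcal I|\le2K$, are uniformly bounded away from zero and infinity. Then PEC is consistent.

*Proof.* Supersets of $\mathcal S$ are handled by part (a) of the proof of Theorem 1. So let $\mathcal J=\mathcal I\cap\mathcal S\ne\mathcal S$.

In case 1, the event $\|\mathbf e\|^2\le\sigma$ fails with probability smaller than any power of $\sigma$. On this event, $R_{\mathcal I}$, $R_{\mathcal J}$ and $R_\emptyset$ converge uniformly to positive limits, so $E(\mathcal I|\mathcal J)$ is bounded above. Also $\lambda=\ln(R_{\mathcal J}/R_{\mathcal S})\to\infty$, and $L_i\le\lambda+O(1)$ in model $\mathcal S$. Hence $E(\mathcal S|\mathcal J)\ge(N-k)\lambda-O(\ln\lambda)\to\infty$.

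In case 2, (17) and a union bound show that, with probability tending to one, all projections of $\mathbf e$ onto at most $2K$ columns have squared norm $o(N)$. Consequently $R_{\mathcal I}\ge(1+c)R_{\mathcal S}$, uniformly over $\mathcal I\not\supseteq\mathcal S$, for some $c>0$. The penalties in $E(\mathcal S|\mathcal J)$ and the margin (6) are $o(N)$. Thus $E(\mathcal S|\mathcal J)-E(\mathcal I|\mathcal J)\ge N\ln(1+c)-o(N)$. ∎

## V. Comparison with Existing Methods

### A. The conditional Lindley paradox is unavoidable

The paradox was established in [9] for a family of priors. It is in fact forced by scale invariance and high-SNR consistency alone.

**Corollary 2.** Assume (F) and $K\ge2$. Suppose that a rule is invariant to the scaling of $\mathbf y$ and is consistent as $\sigma\to0$ for each fixed $\mathbf x\ne\mathbf 0$. Then, for every $w>0$,

$$\sup\Big\{\Pr\{\hat{\mathcal S}\ne\mathcal S\}:\ k=2,\ \min_{i\in\mathcal S}|x_i|\ge w\sigma\Big\}=1.$$

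*Proof.* Apply (13) with $\Delta=1$, $\alpha_1=w$ and $\alpha_2\to\infty$. The number $\ell$ does not depend on $\alpha_2$. After $\mathbf y$ is divided by $\alpha_2$, the law $Q$ has a fixed coefficient distribution and a vanishing noise variance. By consistency and dominated convergence, the last term of (13) tends to zero. Since $\eta$ is arbitrary, the claim follows. ∎

No lower bound on the SNR of the individual coefficients therefore makes such a rule reliable.

### B. Information criteria pay more than necessary

We now quantify the loss. Consider signals with $m$ weak coefficients of squared amplitude $D^\beta$ and $k-m$ strong coefficients of squared amplitude $D^{1+\beta}$. Here $1\le m<k$ and $\beta\ge0$, and the dynamic range $D$ tends to infinity.

**Theorem 3.** Assume (F), and let $\varphi(u)=du+\ln N$ with $d>0$.

1. PEC recovers these signals with probability tending to one if $\beta>2d/(N-k)$. If $\beta<2d/(N-k)$, every $\varphi$-conservative rule fails in the sense of Theorem 2.
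2. Suppose that an information criterion has error probability $O(\rho^{-d})$ as $\sigma\to0$ for each fixed $\mathbf x\ne\mathbf 0$. Its success probability on these signals tends to zero if
$$\beta<\prod_{i=k-m+1}^{k}\Big(1+\frac{2d}{N-i}\Big)-1.\tag{14}$$

For $m\ge2$, the bound in (14) is strictly larger than $2d/(N-k)$.

*Proof.* For $\Delta\le m$,

$$C_\Delta=\tfrac12(N-k)\beta\ln D+O(1),\qquad B_\Delta=d\ln D+O(1).$$

For $\Delta>m$, we have $B_\Delta=O(1)$ and $C_\Delta\to\infty$. Theorems 1 and 2 give part 1.

For part 2, take a chain $\mathcal J_{k-m}\subset\dots\subset\mathcal J_k=\mathcal S$ with $|\mathcal J_i|=i$, starting from the strong coefficients. Write $U_i=\ln(R_\emptyset/R_{\mathcal J_i})$ and $g_i(u)=f_{\mathcal J_i}(e^{-u})$. Each $g_i$ is strictly decreasing. We claim that there is a constant $M'$ such that, for large $u$,

$$u'>u\ \text{ and }\ g_i(u')<g_{i-1}(u)\quad\Longrightarrow\quad u'>\Big(1+\frac{2d}{N-i}\Big)u-M'.\tag{15}$$

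To prove this, fix a signal with support $\mathcal J_{i-1}$. As $\sigma\to0$, we have $U_{i-1}=\ln\rho+O_P(1)$. We can therefore choose $\rho=e^{u-c}$, with a constant $c$, so that $U_{i-1}\in[u-2c,u]$ with probability at least $1/2$.

The ratio $R_{\mathcal J_i}/R_{\mathcal J_{i-1}}$ is independent of $U_{i-1}$ and has distribution $\mathrm{Beta}((N-i)/2,1/2)$. Hence the event $\{U_{i-1}\le u,\ U_i\ge u'\}$ has probability at least a constant times $e^{-(N-i)(u'-u)/2}$. The criterion errs on this event. Its error probability is $O(e^{-du})$, and (15) follows.

Now return to the two-level signal. Define

$$b_{k-m}=U_{k-m},\qquad b_i=\Big(1+\frac{2d}{N-i}\Big)b_{i-1}-M'.$$

When $U_{k-m}$ is large, this sequence increases. Repeated use of (15) then gives $g_k(b_k)\ge g_{k-m}(U_{k-m})$. By (19),

$$U_{k-m}=\ln D+O_P(1),\qquad U_k=(1+\beta)\ln D+O_P(1).$$

Under (14), we have $U_k<b_k$ with probability tending to one. Then $g_k(U_k)>g_{k-m}(U_{k-m})$, and $\mathcal S$ is not selected. ∎

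For EBIC$_\text{R}$, formulas (3) and (15) show that the error exponent on supports smaller than $K$ is at most

$$d_0=\frac{N-K}{2(N-K-2)}.$$

When $k=K$, formula (3) also shows that it needs $\beta\ge m/(N-K-2)$. PEC with $d=d_0$ has at least the same error exponent on those supports and needs only $\beta>1/(N-K-2)$. To leading order, the required SNR of the weak coefficients is $m$ times smaller in decibels.

### C. The least squares oracle can be beaten

Dynamic range also has a favorable effect, through the second term of $C_\Delta$. Call the rule that minimizes $R_{\mathcal I}$ over all models of the true size the *least squares oracle*. Put

$$h_i=\sum_{j=N-k}^{N-k+i-1}\frac1j.$$

**Theorem 4.** Assume (G). Fix $N>K\ge k\ge2$ and $c>0$, and let $p\to\infty$.

1. If $\alpha_i^2=p^{2(1+c)h_i}$, then PEC with $\varphi=\ln\ln p$ is consistent.
2. Whatever the amplitudes, the success probability of the least squares oracle tends to zero if $1+s_k\le p^{2k/(N-k)-c}$.

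Since $h_k<k/(N-k)$, both statements apply to the same signals when $c$ is small. For $N=k+1$, an SNR of about $p^{2(1+1/2+\dots+1/k)}$ suffices for PEC on these signals. The oracle needs about $p^{2k}$.

*Proof.* Induction on $\Delta$ gives $(N-k+\Delta)h_\Delta-\sum_{i\le\Delta}h_i=\Delta$. Hence $C_\Delta=(1+c)\Delta\ln p+O(1)$, and Corollary 1 proves part 1.

For part 2, condition on $\mathbf y$ and consider sets $\mathcal I$ of size $k$ disjoint from $\mathcal S$. For $\mathcal J\subsetneq\mathcal I$, the ratio $R_{\mathcal I}/R_{\mathcal J}$ is independent of $\mathbf A_{\mathcal J}$ and has distribution $\mathrm{Beta}((N-k)/2,(k-|\mathcal J|)/2)$. Put

$$\tau=p^{-2k/(N-k)+c/2},\qquad q=\tau^{(N-k)/2}.$$

Let $X$ count the sets $\mathcal I$ for which $R_{\mathcal I}\le\tau R_\emptyset$ and $R_{\mathcal J}\ge c_0R_\emptyset$ for all $\mathcal J\subsetneq\mathcal I$.

The first condition has probability of order $q$. For nonempty $\mathcal J$, the ratio $W=R_{\mathcal J}/R_\emptyset$ is $\mathrm{Beta}((N-|\mathcal J|)/2,|\mathcal J|/2)$. The first condition and $W<c_0$ therefore hold together with probability

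$$O(q)\,\mathbb E\big[W^{-(N-k)/2};\,W<c_0\big]=O(q\sqrt{c_0}).$$

For a small fixed $c_0$, it follows that $\mathbb EX\asymp p^kq\to\infty$.

Disjoint sets contribute independently to $X$. Two distinct overlapping sets are both counted with probability $O(q^2)$, as is seen by conditioning on their common columns. Thus

$$\operatorname{Var}X\le\mathbb EX+O(p^{2k-1}q^2),$$

and $X>0$ with probability tending to one.

Finally, $R_{\mathcal S}/R_\emptyset$ is of order $1/(1+s_k)$ in probability, and $\tau(1+s_k)\to0$. Some false model therefore has a smaller residual than $\mathcal S$. ∎

## VI. Predictor Selection Algorithms

For large $p$, PEC can be restricted to a list of candidates produced by orthogonal matching pursuit, the LASSO or any other algorithm. One returns the candidate that beats all other candidates. A list of length $n$ requires $O(n^2)$ least squares fits.

The proof of Theorem 1 shows that $\mathcal S$ beats every other model simultaneously, so the list may depend on the data in any way. Under (7), the error probability is at most the bound of Theorem 1 plus the probability that the list omits $\mathcal S$.

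## VII. Conclusion

Condition (2) describes which sparse models can be selected when overfitting must decay at a prescribed rate, and PEC attains it. The price of high-SNR consistency is the term $\varphi(r_\Delta)$. Protection against overfitting at a given SNR costs the same amount of evidence for weak coefficients at the corresponding dynamic range. PEC pays this price once, whereas information criteria pay it for each weak coefficient.

The results assume Gaussian noise and a prescribed decay that is at most polynomial in the SNR. Sharpness for growing $K$ requires $K=p^{o(1)}$ and bounded $N/(N-K)$. We do not claim that a polynomial-time algorithm can generate a suitable candidate list throughout the region (2).

## Appendix A: The Evidence Under a True Submodel

The proof below divides a mixture density by an upper bound on all null densities, as in universal inference [22].

**Lemma 1.** Suppose that any $K$ columns of $\mathbf A$ are linearly independent, and that $\mathbf y\sim\mathcal N(\mathbf A_{\mathcal J}\mathbf x_{\mathcal J},\tau\mathbf I)$ for some $\tau>0$. Then, for every $z$,

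$$\Pr\{E(\mathcal I|\mathcal J)\ge2z\text{ for some model }\mathcal I\supsetneq\mathcal J\}\le5e^{-z}.$$

*Proof.* By scale invariance, take $\tau=1$. Fix $\mathcal I$ and put $\mathcal T=\mathcal I\setminus\mathcal J$. Fix also a set $\mathcal U$ with $\mathcal T\subseteq\mathcal U\subseteq\mathcal I$, and integers $m_i\ge1$ for $i\in\mathcal U$.

Project onto the orthogonal complement of $\mathbf A_{\mathcal I\setminus\mathcal U}$, which has dimension $n=N-|\mathcal I\setminus\mathcal U|$. Let $\mathbf y'$ and $\mathbf B$ be the projections of $\mathbf y$ and $\mathbf A_{\mathcal U}$. Put $\boldsymbol\theta=\mathbf y'/\|\mathbf y'\|$.

The mean $\boldsymbol\mu$ of $\mathbf y'$ lies in the span of $\mathbf B_{\mathcal U\setminus\mathcal T}$. Let $\omega$ be the length of the projection of $\boldsymbol\theta$ onto this span. Then $R_{\mathcal J}=\|\mathbf y'\|^2(1-\omega^2)$.

For $r\ge0$ we have $\|r\boldsymbol\theta-\boldsymbol\mu\|^2\ge r^2(1-\omega^2)$. The density of $\boldsymbol\theta$ relative to the uniform distribution on the sphere is therefore

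$$\frac{\int_0^\infty r^{n-1}e^{-\|r\boldsymbol\theta-\boldsymbol\mu\|^2/2}\,dr}{\int_0^\infty r^{n-1}e^{-r^2/2}\,dr}\le(1-\omega^2)^{-n/2}.\tag{16}$$

Put $v_i=(e^{m_i}-1)/\|\mathbf a_i\|^2$ and $\boldsymbol\Omega=\mathbf I_n+\mathbf B\operatorname{diag}(v_i)\mathbf B^T$. The direction of a $\mathcal N(\mathbf 0,\boldsymbol\Omega)$ vector has density $(\det\boldsymbol\Omega)^{-1/2}(\boldsymbol\theta^T\boldsymbol\Omega^{-1}\boldsymbol\theta)^{-n/2}$. Multiplying this density by $(1-\omega^2)^{n/2}$ gives

$$Y=(\det\boldsymbol\Omega)^{-1/2}\Big(\frac{R_{\mathcal J}}{\mathbf y'^T\boldsymbol\Omega^{-1}\mathbf y'}\Big)^{n/2}.$$

By (16), $\mathbb EY\le1$.

Give this choice of $(\mathcal I,\mathcal U,(m_i))$ the weight

$$w=p^{-|\mathcal T|}K^{-|\mathcal U\setminus\mathcal T|}\prod_{i\in\mathcal U}\frac1{m_i(m_i+1)}.$$

The weights sum to at most $(e-1)e<5$. By Markov's inequality, all products $wY$ are below $e^z$ except with probability $5e^{-z}$.

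It remains to show that $E(\mathcal I|\mathcal J)\le2\ln(wY)$ for some choice. Take

$$\mathcal U=\mathcal T\cup\{i\in\mathcal J:c_i+2\ln K<\lambda\},\qquad m_i=\lfloor L_i\rfloor+1.$$

Hadamard's inequality gives $\ln\det\boldsymbol\Omega\le\sum_im_i$. Since $e^{m_i}-1\ge t_i^2$, substituting the least squares coefficients gives

$$\mathbf y'^T\boldsymbol\Omega^{-1}\mathbf y'=\min_{\boldsymbol\xi}\Big\{\|\mathbf y'-\mathbf B\boldsymbol\xi\|^2+\sum_{i\in\mathcal U}\frac{\xi_i^2}{v_i}\Big\}\le R_{\mathcal I}\Big(1+\frac{|\mathcal U|}N\Big).$$

Consequently

$$2\ln(wY)\ge n\lambda-\sum_{i\in\mathcal U}\big[1+m_i+2\ln(m_i(m_i+1))\big]-2|\mathcal T|\ln p-2|\mathcal U\setminus\mathcal T|\ln K.$$

Each bracket is at most $c_i$, so the right side is at least $E(\mathcal I|\mathcal J)$. ∎

## Appendix B: Statistical Analysis of the Residuals

For $X\sim\chi^2_n$ and $z\ge0$, each of the following inequalities fails with probability at most $e^{-z}$:

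$$X\le n+2\sqrt{nz}+2z\le2n+3z,\qquad X\ge n-2\sqrt{nz},\qquad X\ge ne^{-1-2z/n}.\tag{17}$$

The first two are [23, Lemma 1]. The third follows from the Chernoff bound $\Pr\{X\le nt\}\le(et)^{n/2}$.

Next, except with probability $\eta$,

$$\mathbf A_{\mathcal S}^T\mathbf A_{\mathcal S}\succeq(N/M)\mathbf I.\tag{18}$$

This is immediate under (F). Under (G), the smallest singular value of $\mathbf A_{\mathcal S}$ is at least $\sqrt N-\sqrt k-t$ except with probability $e^{-t^2/2}$ [24, Theorem II.13]. Since $\sqrt N-\sqrt k\ge\sqrt N/(2\kappa)$, this proves (18) for large $N$. Only finitely many pairs $(N,k)$ remain, and for each of them the singular value is almost surely positive.

**Lemma 2.** Assume (G) or (F), with $\sigma=1$. Except with probability $O(\eta)$, the following hold for all $\mathcal J\subsetneq\mathcal S$, where $\mathcal T=\mathcal S\setminus\mathcal J$, $\Delta=|\mathcal T|$, $s=\|\mathbf x_{\mathcal T}\|^2$ and $u=\ln(1+s)$:

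- (i) $\ln(R_{\mathcal J}/R_{\mathcal S})\ge(1-\delta)u-M\Delta\ln(2K)/N$.
- (ii) $\ln(R_\emptyset/R_{\mathcal J})\le r_\Delta+M\Delta\ln2K$.
- (iii) In model $\mathcal S$, $1+t_i^2\le M(\ln2K)^2(1+Nx_i^2)$ for every $i$.
- (iv) $E(\mathcal I|\mathcal J)\le M\Delta\ln2K$ for every model $\mathcal I\ne\mathcal J$ with $\mathcal I\cap\mathcal S=\mathcal J$.

*Proof.* First assume (G). Put $z=\Delta\ln2K+\ln(1/\eta)$. The sum of $e^{-z}$ over all $\mathcal J\subsetneq\mathcal S$ is at most $\eta$. For each $\mathcal J$ we may therefore discard a fixed number of events of probability $O(e^{-z})$.

Condition on $\mathbf A_{\mathcal J}$, and let $n=N-|\mathcal J|\ge N/\kappa$. The vectors

$$\mathbf w=\boldsymbol\Pi^\perp_{\mathcal J}\mathbf y/\sqrt{1+s},\qquad\mathbf e'=\boldsymbol\Pi^\perp_{\mathcal J}\mathbf e$$

are standard Gaussian in dimension $n$, with coordinatewise correlation $(1+s)^{-1/2}$. Since $R_{\mathcal S}\le\|\mathbf e'\|^2$,

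$$\ln(R_{\mathcal J}/R_{\mathcal S})\ge u-\ln\big(\|\mathbf e'\|^2/\|\mathbf w\|^2\big).$$

If $z>n/16$, then (17) bounds the last logarithm by $\ln(2+3z/n)+1+2z/n\le Mz/n$.

If $z\le n/16$, then (17) gives $\|\mathbf w\|^2\ge n/2$. Moreover, $\|\mathbf e'\|^2-\|\mathbf w\|^2$ equals $\sqrt{s/(1+s)}$ times a difference of two $\chi^2_n$ variables. Since $s/(1+s)\le\min\{u,1\}$, the logarithm is at most

$$8\sqrt{uz/n}+4z/n\le\delta u+Mz/n.$$

This proves (i).

For (ii), apply (17) to $R_\emptyset/(1+s_k)\sim\chi^2_N$ and $R_{\mathcal J}/(1+s)\sim\chi^2_n$, and use $s\ge s_\Delta$.

For (iii), use (17), (18) and the Gaussian tail bound. Except with probability $O(\eta)$, all $i\in\mathcal S$ satisfy

$$\|\mathbf a_i\|^2\le MN\ln2K,\qquad R_{\mathcal S}\ge N/M,\qquad(\hat x_i-x_i)^2\le M\ln(2K)/N.$$

Substituting these bounds in the definition of $t_i^2$ gives (iii).

For (iv), condition on all columns outside $\mathcal T$. Then $\mathbf y\sim\mathcal N(\mathbf A_{\mathcal J}\mathbf x_{\mathcal J},(1+s)\mathbf I)$, and the models in question use only these columns. Lemma 1 applies.

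Now assume (F). If $\mathcal I\cap\mathcal S=\mathcal J$, independence of the columns in $\mathcal I\cup\mathcal S$ gives

$$s/M\le\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf A\mathbf x\|^2\le Ms.$$

The quantity $\sqrt{R_{\mathcal I}}$ differs from $\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf A\mathbf x\|$ by at most $\|\mathbf e\|$. Also, $R_{\mathcal I}$ is stochastically at least $\chi^2_1$. There are finitely many models, so, except with probability $\eta$,

$$(1+s)/M\le R_{\mathcal I}\le M(1+s)\tag{19}$$

for all of them. This includes $\mathcal I=\emptyset$, with $s=s_k$, and $\mathcal I=\mathcal S$, with $s=0$.

Statements (i) and (ii) follow at once. Statement (iv) follows because $E(\mathcal I|\mathcal J)\le N\ln(R_{\mathcal J}/R_{\mathcal I})$. The proof of (iii) is unchanged. ∎
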